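# Hub Synthesis Below the Noise Level

Claude

*Autonomous unpublished manuscript*

*By indirections find directions out.*
— William Shakespeare, *Hamlet*, Act ii, Sc. 1.

## Abstract

Achlioptas, Fiat, Karlin and McSherry gave a latent model of links, text and queries on $n$ pages and $\ell$ terms. They proved that authority scores can be recovered if the link matrix and the combined link–text matrix both stand well above the noise level $\sqrt n$. We keep their rank assumption and give an algorithm that succeeds under their hypotheses, with query length measured as in their proof. It also succeeds when one of the two matrices is far below the noise.

Fix the number of concepts and assume bounded conditioning. If the combined matrix is above the noise, the link singular values and the query length need only tend to infinity. If the in-links and out-links together are above the noise, the singular values of the combined matrix need only be $\omega(\ell^{1/4})$, given a correspondingly longer query. For *regular* webs, whose singular values are within a constant factor of what their densities allow, and any fixed number $k\ge2$ of concepts, we determine the optimal error up to a constant factor at all densities.

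## 1. Introduction

Kleinberg's hubs and authorities [16] and latent semantic analysis [7] both look for a low-rank matrix behind a noisy one. Achlioptas, Fiat, Karlin and McSherry [1] joined the two in a model where links, page text and queries arise from $k$ hidden concepts. Their algorithm *SP* combines existing pages into an ideal hub for the query and reports that hub's links.

*SP* begins by denoising the link matrix and the combined link–text matrix, so its guarantee requires both to be recoverable. But a search asks for only one vector. We show that this vector can be found even when almost every page has no links, or when almost every page has no text. For regular webs we determine exactly how much of each is needed.

### 1.1. Overview and Discussion

Theorem 3.1 is an error bound for general webs satisfying the rank assumption of [1]. It implies the main theorem of [1] and weakens both of its singular value hypotheses (Corollary 3.2). Throughout this comparison, query length is read as in the proof in [1]. If it is read as a plain count of terms, no algorithm has the stated guarantee (Section 4.2).

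Theorem 3.3 settles the problem for regular webs with a fixed number $k\ge2$ of concepts. Suppose the web has about $N_W$ links and $N_S$ words, and the query has about $N_q$ terms. Put $\phi=\min\{1,N_S/\ell\}$, which is roughly the fraction of the vocabulary that occurs on the web. The best achievable relative error has order $\min\{1,R\}$, where

$$R^2=\frac1{N_W}+\frac1{\phi N_q}+\frac1{\phi N_S}+\frac{n}{N_W+\phi N_S}. \tag{1}$$

No logarithmic factor is lost. Only the last term involves $n$, and in that term links and text are interchangeable. For regular webs with $\ell=\Theta(n)$, vanishing error takes the following amounts of data.

| | Links | Words | Query terms |
|---|---|---|---|
| Forced by the hypotheses of [1] | $\omega(n^{3/2})$ | $\omega(n^{3/2})$ | $\omega(1)$ |
| Sufficient here, with few links | $\omega(1)$ | $\omega(n)$ | $\omega(1)$ |
| Sufficient here, with little text | $\omega(n)$ | $\omega(\sqrt n)$ | $\omega(1+n/N_S)$ |

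When $N_W$ or $N_S$ is $o(n)$ in this table, the corresponding expected matrix has norm $o(1)$. A single observed link or word already contributes noise of norm about 1.

### 1.2. Additional Related Work

Lee and Borodin [19] extended *SP* to personalized search. Its pseudo-inverse step is a form of principal component regression with noisy covariates, for which later guarantees such as [2] are available. The guarantees of that kind that we know keep the retained singular values above the noise. We know of no earlier result for this search problem below that level.

Several of our ingredients come from other problems.

- **Split samples.** Our synthesis step is a split-sample instrumental variables estimator in the sense of Angrist and Krueger [4]. The closest use we know is that of Anatolyev and Mikusheva [3], for weak but observed factors. McSherry [20] used splitting to gain independence in spectral partitioning.
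- **Large alphabets.** The conditions $N_S^2\gg\ell$ and $N_SN_q\gg\ell$ contained in (1) have the same form as the thresholds for classifying a sample from labelled training text. Those are due to Kelly et al. [15] and Huang and Meyn [14], and were refined by Gerber and Polyanskiy [12]. In our problem the pages are unlabelled, each mixes hub and authority text, and the output is a score for every page.
- **Sparse matrices.** We use degree trimming [10, 17] and the Grothendieck-inequality method of Guédon and Vershynin [13]. Deleting the diagonal of a co-occurrence matrix, and the scale $\sqrt{n\ell}$ for wide matrices, appear in [5, 9, 11, 21]. Graph and feature information also combine in contextual block models [8].

Our lower bound uses the methods of Le Cam and Assouad [22].

### 1.3. Organization of the Paper

Section 2 recalls the model. Section 3 gives the algorithm and the theorems, and Section 4 discusses their scope. Appendix A proves the general bound. Appendices B and C prove the two halves of (1).

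## 2. The Model

### 2.1. Links, Terms and Queries

The model is that of [1]. The hub and authority topics of the pages are the rows of nonnegative $n\times k$ matrices $H$ and $A$. Hub and authority term usage is given by nonnegative $\ell\times k$ matrices $S_H$ and $S_A$. The searcher has a nonzero topic $v\in\mathbb R^k_{\ge0}$. Set

$$W=HA^T,\qquad S=HS_H^T+AS_A^T,\qquad q=S_Hv,\qquad M=[W^T|S].$$

We observe $\widehat W,\widehat S,\widehat q$. Their entries are independent, nonnegative and bounded by a known constant, with expectations $W,S,q$. Dividing by that constant, we take all entries to lie in $[0,1]$.

The correct answer is $a=Av$. The error of an output $\widehat a$ is

$$\mathrm{err}=\|\widehat a-a\|_2/\|a\|_2 .$$

As in the main theorem of [1], **we assume throughout that $M$ has rank $2k$.**

The algorithm is given numbers $\alpha,\beta\in(0,1]$ that bound the entries of $W$ and $S$ respectively. The choice $\alpha=\beta=1$ is always valid. Smaller values let the algorithm exploit sparsity.

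### 2.2. The Length of a Query

The *effective length* of the query is

$$L=\|q\|_2^2/\|q\|_\infty .$$

It satisfies $\|q\|_2^2\le L\le\|q\|_1\le\ell$. The proof in [1] measures length by $\|q\|_2^2$, so a lower bound on $L$ is the weaker requirement. The expected number of terms is $\|q\|_1$.

### 2.3. Regular Webs

Fix $k$ and $\gamma\in(0,1)$, and let $0<N_q\le\ell$. An instance is *$\gamma$-regular*, with parameters $\alpha,\beta,N_q$, if

$$\sigma_{2k}([W|W^T])\ge\gamma\alpha n,\qquad \sigma_{2k}(S)\ge\gamma\beta\sqrt{n\ell},\qquad \gamma N_q\le\|q\|_1\le N_q .$$

Here $\sigma_i$ denotes the $i$-th largest singular value. The first two conditions say that the singular values have the largest order that the entry bounds permit.

Put $N_W=\alpha n^2$ and $N_S=\beta n\ell$. In a regular instance these are the expected numbers of links and words, up to constant factors. Define $\phi$ and $R$ as in Section 1.1.

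## 3. The Algorithm *CS*

The algorithm, *cross synthesis*, first gives every page $2k$ coordinates, using whichever kind of data is plentiful. It then uses these coordinates to compress the remaining data, and solves a small linear system.

### 3.1. Notation and Linear Algebra Facts

Unmarked norms are Euclidean or spectral, and $r_i(B)=\sigma_1(B)/\sigma_i(B)$. Asymptotic statements refer to an arbitrary sequence of instances with $n\to\infty$, and "whp" means with probability $1-o(1)$. We write $X=O_P(x)$ if for each $\delta>0$ there is a $C$ such that $\Pr(X>Cx)\le\delta$ for all large $n$.

Let

$$\bar W=W/\sqrt\alpha,\quad \bar a=a/\sqrt\alpha,\quad \bar S=S/\sqrt\beta,\quad \bar q=q/\sqrt\beta,\quad \bar M=[\bar W^T|\bar S].$$

Our bounds use the quantities

$$\sigma=\sigma_{2k}(\bar M),\qquad \Lambda=1+\frac{\ell}{\sigma^2},\qquad \kappa=r_k(W)\frac{\sigma_1(\bar S)}{\sigma}\le r_k(W)\,r_{2k}(\bar M),$$

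$$\rho_1=\frac{\sigma_{2k}([\bar W|\bar W^T])}{\sqrt{2n}},\qquad \rho_2=\frac{\sigma}{\sqrt{n+\ell}},\qquad \rho=\max\{\rho_1,\rho_2\}.$$

The columns of $M$ lie in the column space $\mathcal U$ of $[H|A]$. The rank assumption therefore makes the columns of $[H|A]$ independent, and both $\bar M$ and $[\bar W|\bar W^T]$ have column space $\mathcal U$. It also gives $\ell\ge k$.

Let $U$ be an orthonormal basis of $\mathcal U$. For $Z$ with orthonormal columns, put $\mathrm{dist}(Z)=\|(I-ZZ^T)U\|$. If $Q$ has column space $\mathcal U$ and $Z$ holds the top $2k$ left singular vectors of a matrix $\widehat Q$, then

$$\mathrm{dist}(Z)\le\frac{\|(I-ZZ^T)Q\|}{\sigma_{2k}(Q)}\le\frac{\sigma_{2k+1}(\widehat Q)+\|\widehat Q-Q\|}{\sigma_{2k}(Q)}\le\frac{2\|\widehat Q-Q\|}{\sigma_{2k}(Q)}. \tag{2}$$

Finally, we define trimming. Take a 0/1 matrix with $N$ rows and columns in total and density bound $\nu$, and put $d=\nu N$. If $d\le10$, then $\mathrm{trim}$ returns the zero matrix. Otherwise it zeroes every row and column containing more than $2d$ ones. We use $\nu=\alpha$ for links and $\nu=\beta$ for text.

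### 3.2. An Easy Special Case and Intuition

Suppose that $H$ and $A$ were known. Regressing the text on them would give a noisy copy $B$ of $S_H^T$. Scale it to have unit noise per entry and signal singular values of order $\sigma$. We would then want to solve $B^Tv\approx q$.

Least squares forms $BB^T$. Its signal has size $\sigma^2$, while the noise multiplied by itself contributes order $\ell$. This is the source of the requirement $\sigma\gg\sqrt\ell$.

Now compute two copies $B_1,B_2$ from disjoint sets of pages. In $B_2B_1^T$ the product of the noises has mean zero and size $\sqrt\ell$, so $\sigma\gg\ell^{1/4}$ is enough. Neither copy needs to be close to $S_H^T$.

We do not know $H$ and $A$, but an approximate basis of $\mathcal U$ serves as well. Its inaccuracy does not bias the linear system, provided that it was computed from other entries of the data.

### 3.3. The Algorithm *CS*

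First replace each observed entry $x$ by an independent 0/1 variable with mean $x$. This preserves the model, so from now on the data are 0/1. Put $\widetilde W=\widehat W/\sqrt\alpha$, $\widetilde S=\widehat S/\sqrt\beta$ and $\widetilde q=\widehat q/\sqrt\beta$. The entries of $\widetilde W$ and $\widetilde S$ have variance at most 1.

**Step 1 (partition).** Assign each page to one of $P_0,\dots,P_3$ and each term to one of $T_0,T_1,T_2$, uniformly and independently. Let $D_t$ and $\Delta_t$ be the diagonal 0/1 matrices that select $P_t$ and $T_t$.

**Step 2 (chart).** Form

$$\widehat Q_1=\frac{[\mathrm{trim}(\widehat WD_0)\,|\,\mathrm{trim}(\widehat W^TD_0)]}{\sqrt{2\alpha n}},\qquad \widehat Q_2=\frac{[\mathrm{trim}(\widehat W^TD_0)/\sqrt\alpha\,|\,\mathrm{trim}(\widehat S\Delta_0)/\sqrt\beta]}{\sqrt{n+\ell}} .$$

In *mode* $j\in\{1,2\}$, the chart $Z$ consists of the left singular vectors of $\widehat Q_j$ whose singular values exceed an absolute constant $C_0$, fixed in Appendix A.2. Use the mode that retains more vectors. Break ties in favour of the larger last retained singular value.

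**Step 3 (compression).** Put $Z_t=D_tZ$. Let $\Delta=I$ in mode 1, and $\Delta=\Delta_2$ in any other mode. Compute

$$B_t=Z_t^T\,[\widetilde W^TZ_3\,|\,\widetilde S\Delta],\qquad t=1,2.$$

**Step 4 (query).** Let $\widetilde y$ be the vector $\Delta\widetilde q$ preceded by one zero for each column of $Z$. Compute

$$\widehat z=(B_2B_1^T)^{-1}B_2\widetilde y,\qquad \widehat a=\sqrt\alpha\;Z(Z_2^TZ_2)^{-1}Z_2^T\,\widetilde W^TZ_1\widehat z .$$

Output $\widehat a$, or zero if the chart is empty or an inverse does not exist. The vector $Z_1\widehat z$ is the synthesized hub. Only Step 4 depends on the query.

For regular webs we also use a third way to draw the chart. It takes $k$ as an input and handles long vocabularies.

**Mode 3.** For $t=0,1$, let $\widehat K_t$ be $\widetilde S\Delta_t\widetilde S^T$ with its diagonal set to zero. Let $\check K$ be the nearest point to $\widehat K_0$, in Frobenius norm, of the convex set

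$$\mathcal C=\{X\succeq0:\ X_{ii}\le N_S/n\text{ for all }i\}.$$

Let $Z'$ hold the top $2k$ eigenvectors of $\check K$. The chart $Z$ holds the $2k$ left singular vectors of $\widehat K_1Z'$.

### 3.4. The Main Theorems

**Theorem 3.1.** *Let the data follow the model of Section 2.1, with $M$ of rank $2k$. Put*

$$\varepsilon^2=k\kappa^2\left(\frac1{\sigma_1(\bar W)^2}+\frac\Lambda L+\frac\Lambda{\sigma^2}\right).$$

*Suppose that $\rho\to\infty$ and $\varepsilon\to0$. If $k$ is unbounded, suppose also that*

$$k^2\Lambda=o(\sigma^2),\qquad\text{and either } k=o(\rho^2)\text{ or } r_{2k}(\bar M)=o(\rho_2). \tag{3}$$

*Then CS, which is not told $k$, achieves $\mathrm{err}=O_P(1/\rho+\varepsilon)$. In particular, $\mathrm{err}=o(1)$ whp.*

For comparison, the main theorem of [1] assumes the rank condition, $\ell=O(n)$, and

$$\sigma_k(W)=\omega\big(r_{2k}(M)\sqrt n\big),\qquad \sigma_{2k}(M)=\omega\big(r_k(W)r_{2k}(M)\sqrt n\big). \tag{4}$$

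The query condition used in its proof implies

$$L=\omega\big(k\,r_k(W)^2r_{2k}(M)^2\big). \tag{5}$$

**Corollary 3.2.** *Let $M$ have rank $2k$, and run CS with $\alpha=\beta=1$. Then $\mathrm{err}=o(1)$ whp in each of the following cases.*

1. *$\ell=O(n)$, and (4) and (5) hold.*
2. *$k$ is bounded, (5) holds, $\sigma_{2k}(M)=\omega(\sqrt{n+\ell})$ and $\sigma_k(W)=\omega(r_{2k}(M))$.*
3. *$k$ is bounded, $\sigma_{2k}([W|W^T])=\omega(\sqrt n)$, $\sigma_1(W)=\omega(\kappa)$, $\sigma_{2k}(M)=\omega(\kappa^{1/2}\ell^{1/4})$ and $L=\omega(\kappa^2\Lambda)$.*

Case 1 recovers the theorem of [1]. Case 2 lets $W$ lie below the noise level, and case 3 lets the least nonzero singular value of $M$ do so. Neither of these two cases assumes $\ell=O(n)$.

**Theorem 3.3.** *Fix $k$ and $\gamma$, and let $R$ be given by (1).*

1. *Suppose that $n,\ell\to\infty$ and $R\to0$. Run CS in mode 1 if $N_W\ge\phi N_S$, and in mode 3 otherwise. On $\gamma$-regular instances, $\mathrm{err}=O_P(R)$.*
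2. *For $k\ge2$ there are $\gamma_0,c,n_0>0$, depending only on $k$, with the following property. Let $\gamma\le\gamma_0$, $n,\ell\ge n_0$, $\alpha,\beta\in(0,1]$ and $0<N_q\le\ell$. For every algorithm there is a $\gamma$-regular instance with these parameters, and with 0/1 data, on which $\mathrm{err}\ge c\min\{1,R\}$ with probability at least $1/3$.*

Thus, for fixed $k\ge2$ and $\gamma\le\gamma_0$, and $n,\ell\to\infty$, vanishing error on all regular instances is possible **if and only if**

$$N_W=\omega(1),\quad N_S=\omega(\sqrt\ell),\quad N_q=\omega\!\left(1+\frac{\ell}{N_S}\right),\quad N_W+\min\left\{N_S,\frac{N_S^2}{\ell}\right\}=\omega(n).$$

## 4. Discussion and Extensions

### 4.1. Limitations

1. Optimality is proved only for regular webs with fixed $k\ge2$. We do not claim that the dependence of Theorem 3.1 on $k$ or $\kappa$ is best possible.
2. Regularity excludes heavy-tailed degrees and term frequencies. Theorem 3.1 allows them, but charges every entry the largest variance in its matrix.
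3. Like the main theorem of [1], our theorems assume exact low rank and independent entries, and they bound Euclidean error. We do not treat the perturbed model of Theorem 3.2 in [1].

### 4.2. If Query Terms Are Simply Counted

The statement in [1] speaks of the number of terms in the query, while its proof uses $\|q\|_2^2$. On regular webs, $L$ and the expected number of terms agree up to a constant factor (Claim B.1). In general a count of terms is not enough, as the following example shows.

Take $k=2$, $\ell=n$ and 0/1 data. Let $g_1,\dots,g_4$ be the indicators of disjoint sets of $n/4$ pages. Let $f_1,\dots,f_4$ be the indicators of disjoint sets of $\sqrt n$ terms, and let $f_0$ indicate the remaining terms. Put

$$H=[g_1|g_2],\quad A=n^{-1/4}[g_3|g_4],\quad S_H=[f_1|f_2]+n^{-1/3}[f_0|f_0],\quad S_A=n^{1/4}[f_3|f_4].$$

The rank conditions of [1] hold. All nonzero singular values of $W$ and $M$ are $\Theta(n^{3/4})$, so (4) holds with bounded ratios.

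For $v=n^{-3/5}e_1$ and for $v=n^{-3/5}e_2$, the query has $\Theta(n^{1/15})$ terms whp. With probability at least $1-n^{-1/10}$ all of them come from $f_0$, where the two queries have the same law. The two correct answers are orthogonal and have equal length. Hence no algorithm has vanishing error on both.

## A. Appendix: Proof of Theorem 3.1

We first describe the ideal hub. We then show that the chart is accurate, and finally that any accurate chart leads to an accurate answer.

### A.1. The Ideal Hub

**Claim A.1.** *There is a $u\in\mathcal U$ with $\bar Wu=0$, $\bar S^Tu=\bar q$ and $\bar W^Tu=\bar a$. Moreover,*

$$\|u\|\le\frac{\|\bar q\|}\sigma,\qquad \|\bar a\|\le\frac{\sigma_1(\bar W)\|\bar q\|}{\sigma}\le\kappa\|\bar a\|. \tag{6}$$

*Proof.* The columns of $[H|A]$ are independent, so some $u\in\mathcal U$ has $H^Tu=v$ and $A^Tu=0$. This gives the three identities. Then $\sigma\|u\|\le\|\bar M^Tu\|=\|\bar q\|$, which gives the first two inequalities.

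Let $x$ be the projection of $u$ on the column space of $H$, which is also that of $W$. Since $H^Tx=v$,

$$\|a\|=\|W^Tx\|\ge\sigma_k(W)\|x\|,\qquad \|q\|=\|S_HH^Tx\|\le\sigma_1(S)\|x\|.$$

The last step holds because $0\le HS_H^T\le S$ entrywise. These two bounds give the third inequality. □

In particular $\kappa\ge1$. So for bounded $k$, condition (3) follows from $\varepsilon\to0$ and $\rho\to\infty$, and we may assume (3) in all cases.

### A.2. The Chart

We need two properties of the partition:

- **(P)** $U^TD_tU=\frac14I+o(1)$ in spectral norm, for $t=0,\dots,3$.
- **(T)** $\bar S\Delta_t\bar S^T\succeq\frac13\bar S\bar S^T-o(1)\,\bar M\bar M^T$, for $t=0,1,2$.

If $V$ has rows $V_i$, and $D$ is diagonal with independent Bernoulli$(p)$ entries, then

$$\mathbf E\|V^TDV-pV^TV\|_F^2=p(1-p)\sum_i\|V_i\|^4. \tag{7}$$

**Claim A.2.** *Under (3), property (P) holds whp. If also $\rho_2\ge\rho/4$, then (T) holds whp.*

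*Proof.* Let $Q$ be an $n\times N$ matrix of rank $2k$, with $N\ge n$ and entries in $[0,1]$. Let $V$ hold its left singular vectors. Then $\|V_i\|\le\|Q_i\|/\sigma_{2k}(Q)$ and $\sum_i\|V_i\|^2=2k$. Also $\|Q_i\|^2\le N$, and

$$\sum_i\|Q_i\|^4\le\|Q\mathbf 1\|^2\le N\sigma_1(Q)^2 .$$

Hence

$$\sum_i\|V_i\|^4\le\min\{2k,\,r_{2k}(Q)^2\}\,\frac{N}{\sigma_{2k}(Q)^2}.$$

The same bound holds for the right singular vectors. By (3), it is $o(1)$ for $Q=[\bar W|\bar W^T]$ or for $Q=\bar M$. So (7) gives (P).

If $\rho_2\ge\rho/4$, the bound is $o(1)$ for $Q=\bar M$. Write the SVD of $\bar M$ as $U\Sigma V^T$, so that $\bar S=U\Sigma V_S^T$ with $V_S$ the term rows of $V$. By (7), $V_S^T\Delta_tV_S=\frac13V_S^TV_S+o(1)$ whp. Multiplying by $U\Sigma$ on the left and by its transpose on the right gives (T). □

We use the following case of Theorem 2.1 of Le, Levina and Vershynin [17].

> Let a graph on $N$ vertices have independent edges with probabilities $p_{ij}$, and put $d_0=N\max p_{ij}$. With probability at least $1-1/N$ the following holds. Reduce arbitrarily the weights of the edges incident to any set of at most $10N/d_0$ vertices, and let $d'$ be the resulting maximum degree. Then the new adjacency matrix is within $O(\sqrt{d_0}+\sqrt{d'})$ of $(p_{ij})$ in spectral norm.

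**Claim A.3.** *Let $\widehat B$ have independent 0/1 entries, $N$ rows and columns in total, and mean $B\le\nu$ entrywise. With probability $1-O(1/N)$, $\|\mathrm{trim}(\widehat B)-B\|\le C_1\sqrt{\nu N}$, where $C_1$ is an absolute constant.*

*Proof.* If $d=\nu N\le10$, then $\|B\|\le d\le\sqrt{10d}$.

Otherwise, by Chernoff's bound, each row independently has more than $2d$ ones with probability at most $e^{-d/3}\le1/d$. By Chebyshev's inequality, more than $5N/d$ rows do so with probability at most $d^2e^{-d/3}/(16N)=O(1/N)$. The same holds for columns. Apply the quoted theorem to the bipartite graph of $\widehat B$, with $d_0\le d$ and $d'\le2d$. □

Set $C_0=3C_1$.

**Claim A.4.** *Let $j\in\{1,2\}$. Whp, mode $j$ retains at most $2k$ vectors and $\sigma_{2k}(\widehat Q_j)\le\rho_j+C_0$.*

*Suppose further that $\rho_j\to\infty$, that (P) holds whp, and, if $j=2$, that (T) holds whp. Then whp $\sigma_{2k}(\widehat Q_j)\ge\rho_j/3-C_0$, the chart has $2k$ columns, and $\mathrm{dist}(Z)=O(1/\rho_j)$.*

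*Proof.* Let

$$Q_1=\frac{[\bar WD_0|\bar W^TD_0]}{\sqrt{2n}},\qquad Q_2=\frac{[\bar W^TD_0|\bar S\Delta_0]}{\sqrt{n+\ell}} .$$

Claim A.3, applied to each block, gives $\|\widehat Q_j-Q_j\|\le C_0$ whp. The matrix $Q_j$ has rank at most $2k$, and $\sigma_{2k}(Q_j)\le\rho_j$. This proves the first part.

The rows and columns of $\bar W$ lie in $\mathcal U$. So (P) gives

$$\bar WD_0\bar W^T\succeq(\tfrac14-o(1))\bar W\bar W^T,\qquad \bar W^TD_0\bar W\succeq(\tfrac14-o(1))\bar W^T\bar W .$$

Together with (T) when $j=2$, this yields $\sigma_{2k}(Q_j)\ge\rho_j/3$. Weyl's inequality and (2) finish the proof. □

### A.3. From the Chart to the Answer

**Lemma A.5.** *Run CS in a fixed mode. Suppose that $\varepsilon\to0$ and $k^2\Lambda=o(\sigma^2)$. Suppose that whp (P) holds, (T) holds unless the mode is 1, and $Z$ has $2k$ columns. If $\mathrm{dist}(Z)=O_P(\delta)$ with $\delta\to0$, then $\mathrm{err}=O_P(\delta+\varepsilon)$.*

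*Proof.* **Independence.** The chart depends only on the partition, on links with an endpoint in $P_0$, and, outside mode 1, on the terms in $T_0\cup T_1$. Condition on all of these, within an event of probability $1-o(1)$ on which the assumed properties hold and $\mathrm{dist}(Z)=o(1)$.

The matrix $B_t$ uses the links from $P_3$ to $P_t$ and the text of $P_t$ selected by $\Delta$. The product $Z_2^T\widetilde W^TZ_1$ uses the links from $P_1$ to $P_2$. So $B_1$, $B_2$, this product and $\widetilde y$ depend on four disjoint sets of entries, none of which has been conditioned on.

**The signal.** Rotate $U$ so that $\|Z-U\|=o(1)$. By (P), both $O_t=Z_t^TU$ and $Z_t^TZ_t$ equal $\frac14I+o(1)$.

Let $J=[\bar W^TZ_3|\bar S\Delta]$. Since $Z_3^T\bar W=O_3U^T\bar W$, and either $\Delta=I$ or (T) holds,

$$JJ^T\succeq(\tfrac1{16}-o(1))\,\bar M\bar M^T .$$

The columns of $J$ lie in $\mathcal U$. So $J=U\Gamma V^T$, where $V$ has $2k$ orthonormal columns and $\|\Gamma^{-1}\|=O(1/\sigma)$. Put $\Gamma_t=O_t\Gamma$. Then

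$$B_t=\Gamma_tV^T+E_t,\qquad \|\Gamma_t^{-1}\|=O(1/\sigma),$$

where $E_t$ has mean zero.

**The noise.** For fixed vectors $x$ and $w=(w_1,w_2)$, the variance of $x^TE_tw$ is at most

$$\|Z_tx\|^2\big(\|Z_3w_1\|^2+\|w_2\|^2\big)\le\|x\|^2\|w\|^2 .$$

Hence, for fixed matrices $X$ and $X'$,

$$\mathbf E\|X^TE_tX'\|_F^2\le\|X\|_F^2\|X'\|_F^2. \tag{8}$$

Put $F_t=E_t^T\Gamma_t^{-T}$ and $Y_t=V+F_t$, so that $B_t=\Gamma_tY_t^T$. The matrix $E_t$ has $2k+\ell\le3\ell$ columns. By (8) and the independence of $F_1$ and $F_2$,

$$\mathbf E\|F_t\|_F^2=O\!\left(\frac{k\ell}{\sigma^2}\right),\quad \mathbf E\|V^TF_t\|_F^2=O\!\left(\frac{k^2}{\sigma^2}\right),\quad \mathbf E\|F_2^TF_1\|_F^2=O\!\left(\frac{k^2\ell}{\sigma^4}\right).$$

Thus $\mathbf E\|Y_2\|_F^2=O(k\Lambda)$. Although $F_t$ itself may be large, the matrix

$$G=Y_2^TY_1=I+V^TF_1+F_2^TV+F_2^TF_1$$

satisfies $\mathbf E\|G-I\|_F^2=O(k^2\Lambda/\sigma^2)=o(1)$. So whp $\|G^{-1}\|\le2$, and

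$$(B_2B_1^T)^{-1}B_2=\Gamma_1^{-T}G^{-1}Y_2^T. \tag{9}$$

**The hub.** Take $u$ from Claim A.1 and put $z=O_1^{-T}U^Tu$. Then $\|z\|=O(\|\bar q\|/\sigma)$, and the projection of $Z_1z$ on $\mathcal U$ is exactly $u$. With $y=\mathbf E\widetilde y$, Claim A.1 gives

$$J^TZ_1z=y,\qquad \bar W^TZ_1z=\bar a .$$

Therefore $B_1^Tz=y+E_1^Tz$, and by (9),

$$\widehat z-z=\Gamma_1^{-T}G^{-1}Y_2^T\,(\widetilde y-y-E_1^Tz).$$

Each entry of $\widetilde q$ has variance at most $\|q\|_\infty/\beta=\|\bar q\|^2/L$. So the vector in parentheses has mean zero and covariance at most $(\|\bar q\|^2/L+\|z\|^2)I$. It is independent of $Y_2$. Markov's inequality gives

$$\|\widehat z-z\|=O_P\!\left(\eta\,\frac{\|\bar q\|}\sigma\right),\qquad \eta^2=k\Lambda\left(\frac1L+\frac1{\sigma^2}\right). \tag{10}$$

Since $\eta\le\kappa\eta\le\varepsilon=o(1)$, we also have $\|\widehat z\|=O_P(\|\bar q\|/\sigma)$.

**The answer.** Let $\Pi=Z(Z_2^TZ_2)^{-1}Z_2^T$. Then $\|\Pi\|=O(1)$, $\Pi Z=Z$, and

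$$\frac{\widehat a}{\sqrt\alpha}-\bar a=(\Pi-I)(I-ZZ^T)\bar a+\Pi\bar W^TZ_1(\widehat z-z)+\Pi(\widetilde W-\bar W)^TZ_1\widehat z .$$

We bound the three terms.

- The first has norm $O(\mathrm{dist}(Z))\|\bar a\|$, because $\bar a\in\mathcal U$.
- The second has norm $O_P(\kappa\eta)\|\bar a\|$, by (10) and (6).
- Given $\widehat z$, the third has expected squared norm $O(k\|\widehat z\|^2)$. By (6), its norm is $O_P\big(\sqrt k\,\kappa/\sigma_1(\bar W)\big)\|\bar a\|$.

Their sum is $O_P(\delta+\varepsilon)\|\bar a\|$. □

*Proof of Theorem 3.1.* Call mode $j\in\{1,2\}$ *adequate* if $\rho_j\ge\rho/4$. This property does not depend on the data. By Claims A.2 and A.4 and Lemma A.5, each adequate mode, run on its own, has error $O_P(1/\rho+\varepsilon)$. By a union bound, it suffices to show that Step 2 selects an adequate mode whp.

Whp, a mode with $\rho_j=\rho$ retains $2k$ vectors, the last with singular value at least $\rho/3-C_0$. No mode retains more. So the selected mode $j'$ satisfies

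$$\rho_{j'}+C_0\ge\sigma_{2k}(\widehat Q_{j'})\ge\rho/3-C_0,$$

and it is adequate for large $n$. □

*Proof of Corollary 3.2.* In case 1, (4) gives $r_{2k}(M)=o(\rho_2)$ and $\Lambda\to1$. Since $k\le n$ and $\kappa\le r_k(W)r_{2k}(M)$, conditions (4) and (5) give $\varepsilon\to0$. The entries of $M$ lie in $[0,1]$, so

$$2k\sigma^2\le\|M\|_F^2\le\mathbf 1^TM\mathbf 1\le(n+\ell)\sigma_1(M).$$

Thus $k=O(n\,r_{2k}(M)/\sigma)=o(\sqrt n)=o(\sigma)$, and (3) holds.

In case 2, $\rho_2\to\infty$, $\Lambda\to1$ and $\kappa^2=o(L)$. Since $L\le\ell=o(\sigma^2)$, also $\kappa=o(\sigma)$. Finally, $\kappa/\sigma_1(W)\le r_{2k}(M)/\sigma_k(W)\to0$. So $\varepsilon\to0$.

In case 3, $\rho_1\to\infty$, and the first two terms of $\varepsilon^2$ vanish by assumption. For the third, $\kappa^2\ell/\sigma^4\to0$ by assumption, and $\kappa^2/\sigma^2\le\kappa^2\Lambda/L\to0$ because $L\le\ell$. □

## B. Appendix: The Upper Bound in Theorem 3.3

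Constants in this appendix depend on $k$ and $\gamma$.

### B.1. The Parameters of a Regular Web

**Claim B.1.** *On regular instances, $L\ge\gamma\|q\|_1$, $\varepsilon=O(R)$ and $\rho_1^2=\Omega(N_W/n)$. If $n,\ell\to\infty$, then whp (P) holds and $\bar S\Delta_t\bar S^T\succeq(\frac13-o(1))\bar S\bar S^T$ for each $t$. The latter implies (T).*

*Proof.* The ideal hub $u$ lies in the column space of $S$, and $q=S^Tu$. Hence $\|q\|\ge\gamma\beta\sqrt{n\ell}\,\|u\|$ and $\|q\|_\infty\le\beta\sqrt n\,\|u\|$. So $L\ge\gamma\sqrt\ell\,\|q\|\ge\gamma\|q\|_1$.

By Weyl's inequality,

$$\sigma_{2k}([W|W^T])\le\sigma_k(W)+\sigma_{k+1}(W^T)=\sigma_k(W).$$

So $r_k(W)\le1/\gamma$ and $\sigma_1(\bar W)^2\ge\gamma^2N_W$. Also $\sigma^2\ge\sigma_{2k}(\bar S)^2\ge\gamma^2N_S$ and $\|\bar S\|_F^2\le N_S$. Thus $\kappa\le\gamma^{-2}$ and $\Lambda=O(1/\phi)$, which gives $\varepsilon=O(R)$. The bound on $\rho_1$ follows from the definition of regularity.

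The left and right singular vector matrices of $S$ have squared row norms at most $1/(\gamma^2n)$ and $1/(\gamma^2\ell)$ respectively. The sums in (7) are therefore $O(1/n)$ and $O(1/\ell)$, which proves the statements about the partition. □

If $N_W\ge\phi N_S$, then $1/\rho_1=O(R)$, and Claim A.4 and Lemma A.5 give the result.

Otherwise put $\delta=\sqrt{n/(\phi N_S)}+1/n$. Then $\delta=O(R)$, since $R^2\ge1/N_W\ge1/n^2$. By Lemma A.5, it remains to show that $\mathrm{dist}(Z)=O_P(\delta)$ in mode 3. We will use the bound

$$\sqrt{n(N_S+\ell)}+n+N_S/n=O(\delta N_S), \tag{11}$$

which follows from $1+\ell/N_S\le2/\phi$ and $\delta=o(1)$.

### B.2. Co-occurrence Noise

Condition on a partition as in Claim B.1, and put $K_t=\bar S\Delta_t\bar S^T$. Then $K_t\in\mathcal C$, its column space is $\mathcal U$, and $\sigma_{2k}(K_t)=\Omega(N_S)$.

Write $\|X\|_{p\to1}=\max_{\|x\|_p\le1}\|Xx\|_1$. We need two standard facts.

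First, Grothendieck's inequality [6] gives, for every matrix $B$ and every $X\succeq0$,

$$|\langle B,X\rangle|\le2\|B\|_{\infty\to1}\max_iX_{ii}.$$

Second, let $E$ have independent rows, let $s$ be an independent uniform sign vector, and let $\mathcal Y$ be a bounded set. Symmetrization and contraction [18] give

$$\mathbf E\sup_{y\in\mathcal Y}\|Ey\|_1\le\sup_{y\in\mathcal Y}\mathbf E\|Ey\|_1+4\,\mathbf E\sup_{y\in\mathcal Y}|s^TEy|. \tag{12}$$

**Claim B.2.** *For $t=0,1$, $\mathbf E\|\widehat K_t-K_t\|_{\infty\to1}=O(\delta nN_S)$. For any fixed $Z'$ with $2k$ orthonormal columns, $\mathbf E\|(\widehat K_t-K_t)Z'\|_F=O(\delta N_S)$.*

*Proof.* Put $S_t=\bar S\Delta_t$ and $E=(\widetilde S-\bar S)\Delta_t$. The entries of $E$ are independent and centred, with variance at most 1.

The diagonal entries of $\widehat K_t-K_t$ are at most $N_S/n$ in absolute value. By (11), they contribute within both bounds.

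Let $D$ be a uniformly random diagonal 0/1 matrix, and let $D'=I-D$. The off-diagonal part of $\widehat K_t-K_t$ is four times the average over $D$ of

$$(DE)\big(D'(S_t+E)\big)^T+(DS_t)(D'E)^T. \tag{13}$$

It suffices to bound (13) for each fixed $D$. In each of its two products, the factors are independent.

Taking $\mathcal Y$ to be the unit ball in (12) gives $\mathbf E\|E\|_{2\to1}\le n+4\sqrt{n\ell}$. For a fixed $n\times\ell$ matrix $B$, taking $\mathcal Y=B^T\{\pm1\}^n$ gives

$$\mathbf E\|EB^T\|_{\infty\to1}\le n\|B\|_{2\to1}+4\,\mathbf E\|BE^Ts\|_1\le n\|B\|_{2\to1}+4n\|B\|_F .$$

The same bounds hold with $DE$ or $D'E$ in place of $E$.

Apply the last bound to the first product in (13), conditionally on $B=D'(S_t+E)$. Apply it also to the transpose of the second product, with $B=DS_t$; transposition preserves the $\infty\to1$ norm. In both cases

$$\mathbf E\|B\|_{2\to1}\le\sqrt{nN_S}+n+4\sqrt{n\ell},\qquad \mathbf E\|B\|_F\le\sqrt{N_S}+\sqrt{n\ell}.$$

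With (11), this proves the first assertion.

For the second, multiply (13) by $Z'$ on the right. The first term then has expected squared Frobenius norm at most

$$n\,\mathbf E\|(S_t+E)^TD'Z'\|_F^2\le2kn(N_S+\ell).$$

For the second term the corresponding bound is $2kN_S$. Apply (11) again. □

### B.3. The Chart in Mode 3

The matrix $\check K$ is the projection of $\widehat K_0$ on a convex set that contains $K_0$. This and Grothendieck's inequality give

$$\|\check K-K_0\|_F^2\le\langle\widehat K_0-K_0,\check K-K_0\rangle\le\frac{4N_S}{n}\|\widehat K_0-K_0\|_{\infty\to1}=O_P(\delta N_S^2).$$

By (2), $\mathrm{dist}(Z')=o(1)$ whp. So whp the matrix $K_1Z'=K_1U(U^TZ')$ has column space $\mathcal U$ and least singular value $\Omega(N_S)$.

The matrix $Z'$ depends only on the terms in $T_0$, so it is independent of $\widehat K_1$. Claim B.2 and (2), with $Q=K_1Z'$ and $\widehat Q=\widehat K_1Z'$, now give $\mathrm{dist}(Z)=O_P(\delta)$. This proves part 1 of Theorem 3.3. □

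## C. Appendix: The Lower Bound in Theorem 3.3

For each term of (1) we build a family of instances along which the answer changes but the data carry little information. Constants depend only on $k$, and a dot denotes $\partial/\partial\theta$.

The Fisher information of a family of laws $\mathbb P_\theta$ on a finite set is $\sum_x\dot{\mathbb P}_\theta(x)^2/\mathbb P_\theta(x)$. It adds over independent observations. If it is at most $\mathcal F$ on $[0,\theta]$, then Cauchy–Schwarz gives

$$\mathrm{TV}(\mathbb P_0,\mathbb P_\theta)\le\theta\sqrt{\mathcal F}/2. \tag{14}$$

### C.1. The Information in One Term

The next claim accounts for the factor $\phi$. A term whose meaning is hidden says almost nothing unless it occurs twice.

**Claim C.1.** *Let $\xi$ be an unobserved uniform sign. Given $\xi$, let $x_1,\dots,x_r$ be independent 0/1 variables with means $p_i(\theta,\xi)\le1/2$. Suppose that there are numbers $\pi_i\le1$ with*

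$$\Omega(\pi_i)\le p_i\le\pi_i,\qquad |\dot p_i|=O(\pi_i),\qquad \mathbf E_\xi\,\dot p_i=0,$$

*and that $\dot p_i=0$ outside an index set $\mathcal I$. Let $\lambda=\sum_{i\in\mathcal I}\pi_i$, and let $\lambda'\ge\sum_{i'\ne i}\pi_{i'}$ for every $i\in\mathcal I$. Then $x$ has Fisher information $O(\lambda\min\{1,\lambda'\})$.*

*Proof.* Put

$$s_i=\frac{\dot p_i\,(x_i-p_i)}{p_i(1-p_i)},\qquad\text{so that}\quad |s_i|=O(x_i+\pi_i).$$

The information is the second moment of $s=\sum_{i\in\mathcal I}\mathbf E[s_i\mid x]$. Given $\xi$, the $s_i$ are independent and centred. So Jensen's inequality gives $\mathbf Es^2\le\sum_i\mathbf Es_i^2=O(\lambda)$.

Now let $\lambda'\le1$, so that $\lambda\le2$. Let $\chi_i$ indicate that $x_{i'}=1$ for some $i'\neq i$. When $\chi_i=0$,

$$\mathbf E[s_i\mid x]=\pm\frac{\mathbf E_\xi\big[\dot p_i\prod_{i'\ne i}(1-p_{i'})\big]}{\Pr(x)} .$$

The product lies between $\max\{1-\lambda',e^{-2}\}$ and 1. Since $\mathbf E_\xi\dot p_i=0$, the numerator is $O(\pi_i\lambda')$. The denominator is $\Omega(\pi_i)$ if $x_i=1$, and $\Omega(1)$ otherwise. Hence, for every $x$,

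$$|s|=O\Big(\sum_{i\in\mathcal I}(x_i+\pi_i)(\lambda'+\chi_i)\Big).$$

With all sums taken over $\mathcal I$, we have

$$\mathbf E\Big(\lambda'\sum(x_i+\pi_i)\Big)^2=O(\lambda'^2\lambda),\qquad \mathbf E\Big(\sum\pi_i\chi_i\Big)^2\le\lambda^2\lambda',$$

$$\mathbf E\Big(\sum x_i\chi_i\Big)^2\le\sum_i\mathbf E\,x_i\chi_i+\sum_{i\ne i'}\mathbf E\,x_ix_{i'}\le2\lambda\lambda' .$$

All three are $O(\lambda\lambda')$. □

### C.2. Four Families of Regular Instances

Let $b=100k$. Given $X=[X_H|X_A]\in[1,5]^{n\times2k}$, $Y=[Y_H|Y_A]\in[1,5]^{\ell\times2k}$ and $w\in[\frac12,\frac32]^k$, define

$$H=X_H,\quad A=\frac\alpha bX_A,\quad S_H=\frac\beta bY_H,\quad S_A=\frac\beta\alpha Y_A,\quad v=\frac{N_q}{\beta\ell}\,w .$$

Then

$$W=\frac\alpha bX_HX_A^T,\qquad S=\frac\beta bXY^T,\qquad q=\frac{N_q}{b\ell}Y_Hw .$$

The entries of these three arrays lie between $1/200$ and $1/2$ times $\alpha$, $\beta$ and $N_q/\ell$ respectively. We take the data to be 0/1. The answer is a fixed multiple of $X_Aw$, and $\|X_Aw\|=O(\sqrt n)$.

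For the base instance, take $w=\mathbf 1$ and fix $X\in\{2,4\}^{n\times2k}$ with $\sigma_{2k}(X)\ge\sqrt n/2$. Such an $X$ exists for large $n$, since a random one has $X^TX/n\to9\cdot\mathbf 1\mathbf 1^T+I$. Let row $j$ of $Y$ be

$$(3+\xi_{j1},\ 3-\xi_{j1},\ 3+\xi_{j3},\ \dots,\ 3+\xi_{j,2k}),$$

where the $\xi$'s are independent uniform signs. These $2k$ coordinates are linearly independent random variables. By the law of large numbers, $\sigma_{2k}(Y)=\Omega(\sqrt\ell)$ with probability at least $0.99$ for large $\ell$.

For any $X$ and $Y$,

$$\sigma_{2k}([W|W^T])\ge\frac\alpha b\,\sigma_{2k}(X)^2,\qquad \sigma_{2k}(S)\ge\frac\beta b\,\sigma_{2k}(X)\,\sigma_{2k}(Y).$$

The families below have parameters in $[0,\theta_0]$ and move each entry of $X$ and $Y$ by at most $4\theta_0$. Choose the constant $\theta_0\le1/4$ small enough. Then, by Weyl's inequality, on the event of probability $0.99$ above, all their members are $\gamma_0$-regular for a constant $\gamma_0>0$.

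In each family we reveal some of the signs to the algorithm, which can only help it. The information bounds hold for every value of the revealed signs.

**Family 1: links.** Multiply column $k+1$ of $X$ by $1+\theta$, and divide column $k+1$ of $Y$ by $1+\theta$. Reveal all signs. Neither $S$ nor $q$ changes. Each entry of $\widehat W$ has information $O(\alpha)$, so $\mathcal F=O(N_W)$.

**Family 2: the query.** Take $w=(1+\theta,1-\theta,1,\dots,1)$, and hide only the signs $\xi_{j1}$. Only $q$ changes, and $\dot q_j=2N_q\xi_{j1}/(b\ell)$.

The data belonging to different terms are independent. Apply Claim C.1 to column $j$ of $\widehat S$ together with $\widehat q_j$, where $\mathcal I$ is the query entry. Here $\lambda=N_q/\ell$ and $\lambda'=\beta n=N_S/\ell$. Summing over $j$ gives $\mathcal F=O(\phi N_q)$.

**Family 3: the text.** Take $w$ as in Family 2, and set

$$Y_{j1}=3+(1-\theta)\xi_{j1},\qquad Y_{j2}=3-(1+\theta)\xi_{j1}.$$

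Hide only the signs $\xi_{j1}$. Since $(1+\theta)Y_{j1}+(1-\theta)Y_{j2}=6$, the query depends neither on $\theta$ nor on the hidden signs. The same is true of the links. Also

$$\dot S_{ij}=-\frac\beta b(X_{i1}+X_{i2})\,\xi_{j1}.$$

Claim C.1 applies to each column of $\widehat S$, with $\lambda=\lambda'=N_S/\ell$. So $\mathcal F=O(\phi N_S)$.

**Family 4: individual pages.** Take $w=\mathbf 1$ and give each page $i$ its own parameter $\theta_i$. Add $\theta_i$ to $X_{i,k+1}$, and subtract $\theta_i/2$ from each of $X_{i1}$ and $X_{i2}$. Hide only the signs $\xi_{j,k+1}$. The query depends neither on these signs nor on the parameters.

Fix all parameters other than $\theta_i$. Row and column $i$ of $\widehat W$ carry information $O(\alpha n)$ about $\theta_i$. In the text only row $i$ changes, and

$$\frac{\partial S_{ij}}{\partial\theta_i}=\frac\beta b\,\xi_{j,k+1}.$$

Claim C.1 applies to each column of $\widehat S$, with $\mathcal I=\{i\}$, $\lambda=\beta$ and $\lambda'=N_S/\ell$. So the information about $\theta_i$ is at most

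$$\mathcal F=O(\alpha n+\phi\beta\ell)=O\big((N_W+\phi N_S)/n\big).$$

### C.3. Conclusion

For each family put $\theta^*=\min\{\theta_0,1/(5\sqrt{\mathcal F})\}$. By (14), changing one parameter from $0$ to $\theta^*$ moves the law of the data by at most $0.1$ in total variation.

In Families 1–3, draw $\theta$ uniformly from $\{0,\theta^*\}$. Every test for $\theta$ errs with probability at least $0.45$. The two values of $X_Aw$ do not depend on the signs, and they are at least $\theta^*\sqrt n/2$ apart because $\sigma_{2k}(X)\ge\sqrt n/2$ in the base instance. Choosing the answer nearer to $\widehat a$ is a test. So $\mathrm{err}=\Omega(\theta^*)$ with probability at least $0.45$.

In Family 4, draw the $\theta_i$ independently and uniformly from $\{0,\theta^*\}$. Coordinate $i$ of $X_Aw$ is a known number plus $\theta_i$. Rounding $\widehat a_i$ to the nearer of its two possible values gives a guess for $\theta_i$, which is wrong with probability at least $0.45$. So at least $n/10$ guesses are wrong with probability at least $(0.45-0.1)/0.9>0.38$. On that event, $\mathrm{err}=\Omega(\theta^*)$.

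Discarding the irregular instances costs at most $0.01$ in probability. By averaging, each family contains a regular instance on which $\mathrm{err}=\Omega(\min\{1,\mathcal F^{-1/2}\})$ with probability at least $1/3$.

The four values of $1/\mathcal F$ are, up to constant factors, the four terms of (1). The largest of these terms is at least $R^2/4$. This proves part 2 of Theorem 3.3. □
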